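\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bn}{\overline{\nabla}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Almost sure global convergence of stochastic gradient descent\\ with applications to sigmoidal neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LN} proved that continuous-time stochastic gradient descent converges with positive probability when started near a zero of the population risk. They conjectured that in many cases it converges with probability one from every initial point. We prove this for arctangent networks with one hidden layer of arbitrary width and fixed generic output weights, both for the diffusion and for the discrete algorithm. The risk is bounded and may have factorially many spurious local minima. No projection, weight decay or added noise is used. The range of step sizes is sharp: for a target with distinct units, the trajectory converges almost surely if the Lyapunov exponent at the target is negative, and is almost surely dense if it is positive. For small step sizes, convergence extends to deep networks whose upper layers are fixed and nearly linear. We also show that the sufficient conditions suggested with the conjecture do not imply it.
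\end{abstract}

\section{Introduction}

Most convergence theorems for stochastic gradient descent ({\sc sgd}) on nonconvex problems treat the sampling noise as an error to be controlled. They apply, therefore, only where gradient descent already succeeds. It is widely believed that the noise does more, and carries the iterates out of bad local minima. We prove, for a class of neural networks, that it leads them to the global minimum with probability one.

Let $\ell:\R^D\times\R^d\to[0,\infty)$ be a loss function, let $Z,Z_0,Z_1,\ldots$ be independent and identically distributed observations, and let $f(w)=\E[\ell(w,Z)]$ be the population risk. For a constant step size $\eta>0$ we consider the recursion
\begin{equation}\label{sgd}
w_{k+1}=w_k-\eta\nabla\ell(w_k,Z_k)
\end{equation}
and its continuous-time model, the stochastic differential equation ({\sc sde})
\begin{equation}\label{sde}
dw_t=-\nabla f(w_t)\,dt+\sqrt{\eta}\,\sigma(w_t)\,dB_t .
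\end{equation}
Here $B_t$ is a Brownian motion in $\R^D$ and $\sigma(w)$ is the positive semidefinite square root of $\Sigma(w)=\mathrm{Cov}(\nabla\ell(w,Z))$.

Building on \citet{C22}, \citet{LN} gave conditions under which \eqref{sde}, started near a zero of $f$, converges to a zero of $f$ with positive probability. They conjectured that, in many cases, this local property implies almost sure convergence from an arbitrary initial point. They suggested that it should be enough to have $\|\nabla f(w)\|\to\infty$ at infinity, together with noise that is nondegenerate away from the zeros of $f$.

Sigmoidal networks satisfy neither condition. Their risk flattens as the units saturate, so nothing obvious prevents the weights from drifting to infinity, and their noise degenerates when two units coincide. For \eqref{sgd} there is a further obstacle. With bounded data each step has length $O(\eta)$, and one might expect a strict local minimum to hold the iterates forever.

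Our main result, Theorem~\ref{main}, proves the conjecture for the networks
\[
\beta(w,x)=\sum_{j=1}^m a_j\arctan(w^j\cdot x)
\]
with quadratic loss, a realizable target $w_*$, and fixed generic output weights $a_j$. It applies to both \eqref{sgd} and \eqref{sde}, at every step size. If the units of the target are distinct up to sign, the global behavior is decided by the Lyapunov exponent $\lambda$ of the linearization at $w_*$. From every $w_0\ne w_*$, almost surely,
\[
\|w_t-w_*\|=e^{\lambda t+o(t)}\quad\text{if }\lambda<0,
\qquad
\text{the trajectory is dense in }\R^D\quad\text{if }\lambda>0 .
\]
The first case includes all small step sizes, even though gradient flow may have $m!-1$ other stable equilibria.

The proof rests on two observations. First, the drift of $\sum_j\|w^j\|^3$ is governed by the Dirichlet energy of the harmonic extension of $\beta(w,\cdot)$ to a half-space. This energy diverges when a unit saturates, and the resulting inward drift dominates the noise at every step size. Second, inputs close to the hypersurface on which the network agrees with the target produce small steps of either sign. A residue computation shows that these steps span the parameter space outside a set of codimension at least two. Hence no local minimum is a trap.

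Section~\ref{sec:prel} sets out the assumptions and the facts on random matrix products that we need. Section~\ref{sec:gen} gives a general convergence criterion, and an example in which the conditions suggested by \citet{LN} hold but \eqref{sde} explodes. Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:app} contains the results on neural networks, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries and assumptions}\label{sec:prel}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $B_r(w)$ for the closed ball of radius $r$ about $w$. Unless indicated otherwise, $\nabla$ and $\nabla^2$ act on $w$. By \emph{the process} we mean either \eqref{sgd} or \eqref{sde}; in the first case the time $t$ is an integer. We write $\P_w$ and $\E_w$ when $w_0=w$, and $(\mathcal F_t)$ for the natural filtration with the usual augmentation. The generators of \eqref{sgd} and \eqref{sde} are, respectively,
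\[
\cL V(w)=\E\big[V(w-\eta\nabla\ell(w,Z))\big]-V(w),
\qquad
\cL V=-\nabla V\cdot\nabla f+\frac\eta2\mathrm{Tr}(\Sigma\,\nabla^2V).
\]
The letters $c$ and $C$ stand for positive constants that do not depend on $w$ and may change from line to line.

\subsection{Assumptions}

We begin with interpolation and regularity.

\begin{assumption}\label{reg}
The risk $f$ vanishes at exactly one point $w_*$. All moments of $Z$ are finite. The function $\ell(\cdot,z)$ is of class $C^3$, and its derivatives of orders one to three are bounded, uniformly in $w$, by a polynomial in $\|z\|$. Moreover, $\sup_{w,z}w\cdot\nabla\ell(w,z)<\infty$.
\end{assumption}

Under this assumption $\Sigma$ has bounded second derivatives, so $\sigma$ is Lipschitz \citep[Theorem 5.2.3]{SV}. Thus \eqref{sde} has a unique global solution, and both processes are Feller and strong Markov. Since $\ell\ge0$, we have $\nabla\ell(w_*,Z)=0$ almost surely. Hence $w_*$ is absorbing and
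\begin{equation}\label{lin}
\|\nabla f(w)\|+\|\sigma(w)\|\le C\|w-w_*\| .
\end{equation}

The next two assumptions say that the process returns from infinity and has no traps. Most of our work consists of verifying them for neural networks.

\begin{assumption}\label{conf}
There are a nonnegative $V\in C^2(\R^D)$ and a compact set $\cK$ such that $\cL V\le-1+C\mathbf 1_{\cK}$.
\end{assumption}

\begin{assumption}\label{acc}
For every $w\ne w_*$ and every nonempty open set $U$, there is a time $t$ with $\P_w(w_t\in U)>0$.
\end{assumption}

The last assumption is used only to identify the range of step sizes. Let $Q=\nabla^2\ell(w_*,Z)$ and $\bar Q=\E[Q]$.

\begin{assumption}\label{nondeg}
$\mathrm{Var}(\zeta^\top Q\xi)>0$ for all nonzero $\xi,\zeta\in\R^D$. In the case of \eqref{sgd}, in addition,
\[
\E\big|\log|\det(I-\eta Q)|\big|<\infty,
\qquad
\sup_{w\ne w_*}\E_w\Big[\log^2\frac{\|w_1-w_*\|}{\|w-w_*\|}\Big]<\infty .
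\]
\end{assumption}

\subsection{Preliminaries on Lyapunov exponents}

The linearizations of \eqref{sgd} and \eqref{sde} at $w_*$ are the matrix processes with $\Pi_0=I$ and, respectively,
\[
\Pi_{k+1}=\big(I-\eta\nabla^2\ell(w_*,Z_k)\big)\Pi_k,
\qquad
d\Pi_t=-\bar Q\,\Pi_t\,dt+\sqrt\eta\,dM_t\,\Pi_t .
\]
Here $M_t$ is a centered Brownian motion in the symmetric matrices, and $M_1$ has the same covariance as $Q$. In both cases $\Pi_n$ is a product of $n$ independent copies of $\Pi_1$. The \emph{Lyapunov exponent} is
\[
\lambda=\lim_{n\to\infty}\frac1n\,\E\log\|\Pi_n\| .
\]
It depends on $\eta$ and on which of the two processes is considered. We use the following result of \citet{FK}; see also \citet[Chapter 4]{BQ}.

\begin{theorem}\label{fk}
Suppose that $\Pi_1$ is almost surely invertible, that $\E\log\max(\|\Pi_1\|,\|\Pi_1^{-1}\|)<\infty$, and that no subspace other than $\{0\}$ and $\R^D$ is almost surely invariant under $\Pi_1$. Then $n^{-1}\E\log\|\Pi_n\xi\|\to\lambda$ uniformly over unit vectors $\xi$.
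\end{theorem}

The next lemma, proved in Section~\ref{sec:proofs}, transfers this to the nonlinear process. Put $\Lambda_t=\log\|w_t-w_*\|$.

\begin{lemma}\label{local}
Under Assumptions \ref{reg} and \ref{nondeg}, for every $n$,
\begin{equation}\label{mom}
\sup_{w\ne w_*}\E_w\Big[\sup_{t\le n}|\Lambda_t-\Lambda_0|^2\Big]<\infty .
\end{equation}
Moreover, for every $\epsilon>0$ there are an integer $n\geq1$ and $\rho>0$ such that
\[
\big|\E_w[\Lambda_n-\Lambda_0]-n\lambda\big|\le n\epsilon
\qquad\text{whenever }0<\|w-w_*\|\le\rho .
\]
\end{lemma}

\section{Convergence with probability one}\label{sec:gen}

The following criterion passes from local to global convergence.

\begin{theorem}\label{general}
Suppose that Assumptions \ref{reg}, \ref{conf} and \ref{acc} hold, and let $w_0\in\R^D$ be arbitrary.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, the expected time to reach $B_\epsilon(w_*)$ is at most $V(w_0)+C_\epsilon$.
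\item[(ii)] Almost surely, either $w_t\to w_*$ or the trajectory is dense in $\R^D$.
\item[(iii)] If $\liminf_{w\to w_*}\P_w(w_t\to w_*)>0$, then $w_t\to w_*$ almost surely.
\item[(iv)] Suppose also that Assumption \ref{nondeg} holds and $w_0\ne w_*$. If $\lambda<0$, then $\Lambda_t/t\to\lambda$ almost surely. If $\lambda>0$, then the trajectory is almost surely dense.
\end{enumerate}
\end{theorem}

Assumption~\ref{conf} compares the drift with the noise. Growth of $\nabla f$ alone does not confine the process, even for a single neuron with a strongly convex risk.

\begin{theorem}\label{explode}
Let $Z$ be standard Gaussian in $\R^d$ and let $\ell(w,z)=v(w\cdot z)^2$, where $v(s)=s\sqrt{1+s^2}$. Then $f(w)=\|w\|^2+3\|w\|^4$, and $\Sigma(w)$ is positive definite for $w\ne0$. The solution of \eqref{sde} has the following properties.
\begin{enumerate}
\item[(i)] If $\eta(d-3)<1$, then $\P_w(w_t\to0)\to1$ as $w\to0$. If also $d\le7$, this probability equals one for every $w$.
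\item[(ii)] If $d\ge8$, then for every $\eta>0$ and every $w_0\ne0$ the solution blows up in finite time with positive probability.
\end{enumerate}
\end{theorem}

\begin{remark}[On the conditions suggested with the conjecture]
In Theorem~\ref{explode} the gradient tends to infinity, the noise is nondegenerate away from the minimum, and the Polyak--\L ojasiewicz inequality $\|\nabla f\|^2\ge4f$ holds everywhere. For $d\ge8$ and small $\eta$, convergence is nearly certain near the minimum, yet it is not certain from any other point. These conditions are therefore not sufficient. Theorem~\ref{main} below shows that they are not necessary.
\end{remark}

\begin{remark}[On the method]
Theorem~\ref{general} follows the Markovian argument outlined by \citet{LN}, using the drift and irreducibility techniques of \citet{MT}. Part (iv) is modeled on the results of \citet{Bax} for diffusions with a fixed point. The new content of this paper is that the assumptions can be proved for neural networks with their actual sampling noise.
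\end{remark}

\section{Related literature}\label{sec:lit}

Local convergence of {\sc sgd} under interpolation and conditions of Polyak--\L ojasiewicz type is studied by \citet{AL}, \citet{Liu}, \citet{LN} and \citet{KK}. \citet{CE} show that the sign of a Lyapunov exponent decides whether a regular minimum of the empirical risk belongs to the support of the limit of {\sc sgd}. Their theorem identifies the possible limits. In our setting the same sign decides whether convergence has probability one or zero.

The closest global results are those of \citet{W1,W2}, for noise whose variance is proportional to $f$. In discrete time they assume a \L ojasiewicz inequality where $f$ is small and where it is large, and noise that is spread over the parameter space. In continuous time the noise is isotropic. Other global analyses rely on injected noise and a dissipative objective \citep{RRT}, or on a coercive objective and nondegenerate noise \citep{AIMM}. These hypotheses fail for the networks studied here. The difficulties they exclude do occur in neural networks: gradient flow can diverge \citep{GJL}, and {\sc sgd} can be attracted to invariant sets on which units coincide \citep{CKYG}.

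A network with one hidden layer and fixed output weights is known as a soft committee machine. Its training has been analyzed through high-dimensional limits since \citet{BS} and \citet{SS}. \citet{Zhong} obtain convergence after a tensor initialization, for targets with linearly independent weight vectors. We allow any width and any initial point, but we obtain no polynomial bound on the time.

\citet[Section 5]{LN} state that deep networks initialized with a zero first layer converge with high probability to a minimizer in a prescribed ball. We do not use this statement, which needs further hypotheses. To see why, take two hidden $\tanh$ layers of width one, $X$ uniform on $[-1,1]$, and $Y=\tanh(\tanh X)$. A network with zero risk agrees with the target on $\R$, by analyticity. Comparing the decay of the derivatives shows that its first-layer weight is $\pm1$. If the initial middle weight is $1$, the prescribed ball has radius $1/2$ and so contains no minimizer. The gap is in the passage to the population limit: the Gram matrix of $n$ inputs in $\R^d$ is singular once $n>d$.

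Two of our tools come from other fields. The harmonic extension of the arctangent and its logarithmic energy are familiar from the Peierls--Nabarro model \citep{CS}. The use of residues to rule out linear relations between logarithms is classical in functional transcendence \citep{Ax}.

\section{Application to neural networks}\label{sec:app}

Fix $d\ge3$, a width $m\ge2$, and output weights $a=(a_1,\ldots,a_m)$. The trained parameter is $w=(w^1,\ldots,w^m)\in\R^D$, where $w^j\in\R^d$ and $D=md$. We also regard $w$ as the $m\times d$ matrix with rows $w^j$, keeping the Euclidean norm of $\R^D$. For an activation $v$ and a target $w_*\in\R^D$, let
\[
\beta(w,x)=\sum_{j=1}^ma_j\,v(w^j\cdot x),
\qquad
\ell(w,x)=\big(\beta(w,x)-\beta(w_*,x)\big)^2 .
\]
The observation $Z$ is a random input $X$, which determines the label $\beta(w_*,X)$.

\begin{assumption}\label{input}
$X$ has a density $p\in C^1(\R^d)$ with $p(0)>0$, $p(x)\le Ce^{-c\|x\|}$, and $\int_{\{p>0\}}\|\nabla_xp\|^2/p\,dx<\infty$.
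\end{assumption}

This covers all nondegenerate Gaussian laws. It also covers bounded inputs, for instance $p(x)\propto(1-\|x\|^2)_+^2$.

\begin{assumption}\label{output}
The numbers $a_1,\ldots,a_m$ are linearly independent over $\mathbb Q$.
\end{assumption}

This holds almost surely if $a$ is drawn from any density. We call $w$ \emph{separated} if $w^i\ne\pm w^j$ for all $i\ne j$.

\begin{theorem}\label{main}
Let $v=\arctan$ and suppose that Assumptions \ref{input} and \ref{output} hold. The following statements hold for both \eqref{sgd} and \eqref{sde}, for every $\eta>0$ and every $w_0\in\R^D$.
\begin{enumerate}
\item[(a)] Let $w_*$ be arbitrary. The expected time to reach $B_\epsilon(w_*)$ is at most $\|w_0\|^3+C_\epsilon$. Almost surely, either $w_t\to w_*$ or the trajectory is dense. If $\liminf_{w\to w_*}\P_w(w_t\to w_*)>0$, then $w_t\to w_*$ almost surely.
\item[(b)] Let $w_*$ be separated and $w_0\ne w_*$. If $\lambda<0$, then
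\[
\lim_{t\to\infty}\frac1t\log\|w_t-w_*\|=\lambda\qquad\text{almost surely.}
\]
If $\lambda>0$, then the trajectory is almost surely dense in $\R^D$.
\item[(c)] Let $w_*$ be separated. Then $\lambda<0$ whenever
\begin{equation}\label{ms}
2\bar Q-\eta\,\E[Q^2]\ \text{ is positive definite.}
\end{equation}
This holds for all small $\eta$, and for all $\eta<(K\|a\|)^{-2}$ if $\|X\|\le K$ almost surely. For \eqref{sgd}, $\lambda>0$ for all large $\eta$.
\end{enumerate}
\end{theorem}

The reason for confinement is that a saturated unit creates a jump in the network while the target is smooth, so that smoothing the jump lowers the risk. Lemmas~\ref{steep} and \ref{virial} make this precise, and they allow for partial cancellation among several saturating units. Lemmas~\ref{span} and \ref{reach} show that there are no traps.

For the diffusion, the same method covers the error function, which is the usual activation for soft committee machines.

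\begin{theorem}\label{erf}
Let $v(s)=\int_0^se^{-u^2/2}du$, suppose that Assumptions \ref{input} and \ref{output} hold, and let $w_*$ be separated. There is $\eta_0>0$ such that, for all $\eta\in(0,\eta_0)$ and all $w_0$, the solution of \eqref{sde} converges to $w_*$ exponentially fast, almost surely.
\end{theorem}

Convergence also persists when the linear output is replaced by a nonlinear map $G:[-\pi/2,\pi/2]^m\to\R$ that is close to it. Let
\[
\beta_G(w,x)=G\big(\arctan(w^1\cdot x),\ldots,\arctan(w^m\cdot x)\big),
\]
and let $\delta(G)$ be the $C^3$ norm of $h\mapsto G(h)-a\cdot h$ on this cube.

\begin{theorem}\label{deep}
In the setting of Theorem~\ref{main}, let $w_*$ be separated and let $\eta$ satisfy \eqref{ms}. There is $\delta_0>0$ with the following property. If $\delta(G)\le\delta_0$, then both processes, run with the loss $(\beta_G(w,x)-\beta_G(w_*,x))^2$, converge to $w_*$ almost surely from every initial point.
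\end{theorem}

\begin{remark}[On depth]
Fix matrices $W_2,\ldots,W_L$ such that $a^\top=W_L\cdots W_2$ satisfies Assumption~\ref{output}, and set
\[
G_N(h)=N\,W_L\arctan\big(W_{L-1}\cdots\arctan(N^{-1}W_2h)\cdots\big).
\]
Taylor's formula gives $\delta(G_N)\to0$ as $N\to\infty$. Theorem~\ref{deep} thus covers the training of the first layer of a network of any depth, when the second layer is small and the last is large. Taking $G$ linear, it also covers rational output weights close enough to $a$.
\end{remark}

\begin{remark}[On the role of the noise]
Let $w_*$ be separated. If $a=(1,\ldots,1)$, the $m!$ permutations of its rows are minima of $f$, and their Hessians are positive definite by Lemma~\ref{indep}(ii). By the implicit function theorem they persist as nondegenerate local minima for all nearby $a$. If such an $a$ satisfies Assumption~\ref{output}, only one of them has zero risk, by Lemma~\ref{indep}(i). Gradient flow then has at least $m!-1$ spurious attractors. By Theorem~\ref{main}, {\sc sgd} leaves all of them, even with bounded inputs and an arbitrarily small step size.
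\end{remark}

\begin{remark}[On Assumption \ref{output}]
Some asymmetry is needed for convergence from every initial point. If $a_i=a_j$, the subspace $\{w^i=w^j\}$ is invariant, and it contains no minimizer when $w_*$ is separated and has nonzero rows. Identical units also remain identical when the output layer is trained.
\end{remark}

\begin{remark}[On what is not proved]
The constant $C_\epsilon$ comes from a compactness argument. When there are spurious minima we expect it to be exponentially large in $1/\eta$. If $\lambda=0$, or if $w_*$ is not separated, we obtain only part (a) of Theorem~\ref{main}. We do not treat $\tanh$, biases, or the training of all layers.
\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{local}]
For \eqref{sgd}, the bound \eqref{mom} follows from Assumption~\ref{nondeg} and the Markov property. For \eqref{sde}, It\^o's formula and \eqref{lin} show that, until $w_t$ hits $w_*$, $\Lambda_t$ is an It\^o process with uniformly bounded coefficients. It therefore cannot reach $-\infty$ in finite time, and \eqref{mom} follows from Doob's inequality.

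Next we check the hypotheses of Theorem~\ref{fk}. For \eqref{sgd}, integrability follows from $\|\Pi_1^{-1}\|\le\|\Pi_1\|^{D-1}/|\det\Pi_1|$. For \eqref{sde}, both $\Pi_t$ and its inverse solve linear equations with constant coefficients, so they have all moments. To exclude invariant subspaces, it is enough to show that $\zeta^\top\Pi_1\xi$ has positive variance for all nonzero $\xi,\zeta$. For \eqref{sgd} this is part of Assumption~\ref{nondeg}. For \eqref{sde} it follows from that assumption and It\^o's isometry, since
\[
\zeta^\top\Pi_1\xi=\zeta^\top e^{-\bar Q}\xi+\sqrt\eta\int_0^1\big(e^{-(1-s)\bar Q}\zeta\big)^\top dM_s\,\Pi_s\xi .
\]
We may therefore choose $n$ such that $|\E\log\|\Pi_n\xi\|-n\lambda|\le n\epsilon/2$ for all unit vectors $\xi$.

Consider initial points with $s:=\|w_0-w_*\|\to0$ and $(w_0-w_*)/s\to\xi$. We claim that $(w_n-w_*)/s\to\Pi_n\xi$ in law. For \eqref{sgd} this is the chain rule. For \eqref{sde}, the rescaled process has coefficients $-s^{-1}\nabla f(w_*+s\zeta)$ and $\sqrt\eta\,s^{-1}\sigma(w_*+s\zeta)$. These are uniformly Lipschitz in $\zeta$, and they converge to $-\bar Q\zeta$ and $\sqrt\eta\,\mathrm{Cov}(Q\zeta)^{1/2}$. By Gronwall's lemma the solutions converge to the solution of the limiting equation. That solution has the same generator as $\Pi_t\xi$, and hence the same law.

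By \eqref{mom} the variables $\Lambda_n-\Lambda_0$ are uniformly integrable, so $\E[\Lambda_n-\Lambda_0]\to\E\log\|\Pi_n\xi\|$. The existence of $\rho$ now follows from compactness of the unit sphere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Let $U$ be a nonempty open set with hitting time $\tau_U$, and let $\cK'$ be compact. Suppose that $w_*\in U$ or $w_*\notin\cK'$. By the Feller property, $w\mapsto\P_w(w_t\in U)$ is lower semicontinuous. Assumption~\ref{acc} and compactness then give an integer $T\geq1$ and $\kappa>0$ with
\begin{equation}\label{hit}
\P_w(\tau_U\le T)\ge\kappa\qquad\text{for all }w\in\cK' .
\end{equation}
Let $S_1$ be the first visit to $\cK'$, and let $S_{i+1}$ be the first visit at or after $S_i+T$. The strong Markov property gives $\P(S_{i+1}<\tau_U)\le(1-\kappa)^i$. This has two consequences. The expected time spent in $\cK'$ before $\tau_U$ is at most $T/\kappa$. Also, almost every path that visits $\cK'$ at arbitrarily large times visits $U$.

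(i) Take $\cK'=\cK$, and let $U$ be the interior of $B_\epsilon(w_*)$. Dynkin's formula, localization and $V\ge0$ give
\[
\E[\tau_U\wedge t]\le V(w_0)+CT/\kappa .
\]
Letting $t\to\infty$ proves (i). Applying it after each integer time, we also obtain
\begin{equation}\label{liminf}
\liminf_{t\to\infty}\|w_t-w_*\|=0\qquad\text{almost surely.}
\end{equation}

(ii) Suppose that $w_t\not\to w_*$. By \eqref{liminf}, for some rational $\epsilon>0$ the path enters $B_\epsilon(w_*)$ from outside at arbitrarily large times. For \eqref{sde} it crosses the boundary of this ball. For \eqref{sgd}, Assumption~\ref{reg} gives $\|w_{k+1}\|^2\ge\|w_k\|^2-C$, which bounds the iterate preceding each entrance. In both cases the path visits the compact set
\[
\big\{w:\ \|w-w_*\|\ge\epsilon,\ \|w\|^2\le(\|w_*\|+\epsilon)^2+C\big\}
\]
at arbitrarily large times. Outside a null set, it therefore visits every open ball with rational center and radius.

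(iii) Choose $\epsilon,c>0$ such that $\P_w(w_t\to w_*)\ge c$ on $B_\epsilon(w_*)$. Let $\tau_n$ be the first visit to this ball at or after time $n$. These stopping times are finite and increase to infinity, and $\P(w_t\to w_*\mid\mathcal F_{\tau_n})\ge c$. By L\'evy's zero--one law, $w_t\to w_*$ almost surely.

(iv) Fix $\epsilon>0$ and take $n,\rho$ from Lemma~\ref{local}. Write
\[
\Lambda_{kn}=\Lambda_0+\sum_{i<k}\E\big[\Lambda_{(i+1)n}-\Lambda_{in}\mid\mathcal F_{in}\big]+N_k .
\]
By \eqref{mom}, the increments of the martingale $N_k$ have bounded second moments, so $N_k/k\to0$ almost surely. By \eqref{mom} and the Borel--Cantelli lemma, the oscillation of $\Lambda$ on $[kn,(k+1)n]$ is almost surely $o(k)$. On the event $\{w_t\to w_*\}$, all but finitely many terms of the sum are within $n\epsilon$ of $n\lambda$. Since $\epsilon$ is arbitrary, $\Lambda_t/t\to\lambda$ almost surely on this event. If $\lambda>0$, the event must be null, and (ii) applies.

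If $\lambda<0$, take $\epsilon=|\lambda|/2$ and start at distance $\rho e^{-b}$ from $w_*$, where $b>0$. Suppose that $N_k\le b+kn|\lambda|/4$ for all $k$. Then, by induction, $\Lambda_{kn}\le\log\rho-kn|\lambda|/4$ for all $k$, and so $w_t\to w_*$. By the H\'ajek--R\'enyi--Chow maximal inequality, the supposition fails with probability at most $C\sum_{k\ge1}(b+kn|\lambda|/4)^{-2}$. This tends to zero as $b\to\infty$, so (iii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explode}]
We have $\ell(w,z)=(w\cdot z)^2+(w\cdot z)^4$, which gives the formula for $f$. Let $\rho=\|w\|$ and let $\zeta$ be a standard normal variable. By rotational invariance, $\Sigma(w)$ has eigenvalue $\alpha(\rho)$ in the direction of $w$ and eigenvalue $\gamma(\rho)$ on $w^\perp$, where
\begin{align*}
\alpha(\rho)&=\mathrm{Var}(2\rho\zeta^2+4\rho^3\zeta^4)=8\rho^2+192\rho^4+1536\rho^6,\\
\gamma(\rho)&=\E[(2\rho\zeta+4\rho^3\zeta^3)^2]=4\rho^2+48\rho^4+240\rho^6 .
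\end{align*}
The coefficients of \eqref{sde} are locally Lipschitz and vanish at $0$, so $0$ is not reached in finite time. By It\^o's formula, $\|w_t\|$ is a diffusion on $(0,\infty)$ with infinitesimal variance $\eta\alpha(\rho)$ and drift
\[
b(\rho)=-2\rho-12\rho^3+\frac{\eta(d-1)\gamma(\rho)}{2\rho}.
\]
Its scale function $s$ satisfies $(\log s')'=-2b/(\eta\alpha)$. Hence, up to bounded factors,
\[
s'(\rho)\asymp\rho^{-(d-1-1/\eta)/2}\quad(\rho\to0),
\qquad
s'(\rho)\asymp\rho^{-5(d-1)/32}\quad(\rho\to\infty).
\]
Thus $s(0+)$ is finite exactly when $\eta(d-3)<1$, and $s(\infty)$ is finite exactly when $d\ge8$.

We use the boundary theory in \citet[Section 5.5]{KS}. If $s(0+)$ is finite, the diffusion started at $\rho$ tends to $0$ with probability $(s(\infty)-s(\rho))/(s(\infty)-s(0+))$, read as $1$ when $s(\infty)=\infty$. This proves (i). If $d\ge8$, then
\[
\int_1^\infty\frac{s(\infty)-s(\rho)}{s'(\rho)\alpha(\rho)}\,d\rho\le C\int_1^\infty\rho^{-5}d\rho<\infty ,
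\]
and Feller's test for explosions gives (ii).
\end{proof}

We turn to the networks of Section~\ref{sec:app}. From now on Assumptions \ref{input} and \ref{output} are in force, and $v$ is the activation of Theorem~\ref{main} or of Theorem~\ref{erf}. In both cases $v$ is odd, analytic and bounded together with its derivatives. Also, $0<v'\le1$, $v'$ is integrable, and $sv'(s)$ is bounded. Fix an open ball $\Omega$, centered at $0$, on which $p$ is bounded below by a positive constant. Put
\[
r_w(x)=\beta(w,x)-\beta(w_*,x),
\qquad
g(w,x)=\nabla\beta(w,x)=\big(a_jv'(w^j\cdot x)\,x\big)_{j\le m}.
\]
Then $\nabla\ell=2r_wg$ and $Q=2g(w_*,X)g(w_*,X)^\top$. We use repeatedly that an analytic function on $\R^d$ that is not identically zero is nonzero on an open dense set.

\begin{lemma}\label{indep}
\begin{enumerate}
\item[(i)] If $w\ne w_*$, then $r_w\not\equiv0$, and hence $f(w)>0$.
\item[(ii)] If $w$ is separated and $\xi\ne0$, then $\xi\cdot g(w,\cdot)\not\equiv0$. This requires only that all $a_j$ be nonzero.
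\item[(iii)] If $w\ne w_*$ and $\xi\cdot g(w,\cdot)\not\equiv0$, then $\xi^\top\Sigma(w)\xi>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
All even Taylor coefficients of $v'$ at $0$ are nonzero. By Vandermonde's determinant, the functions $s\mapsto v'(\theta s)$, $\theta\ge0$, are linearly independent.

(i) Suppose that $r_w\equiv0$. Fix $u\in\R^d$ and put $\theta_j=w^j\cdot u$ and $\theta_j^*=w_*^j\cdot u$. Differentiating $r_w(su)$ gives
\[
\sum_ja_j\big(\theta_jv'(\theta_js)-\theta_j^*v'(\theta_j^*s)\big)\equiv0 .
\]
For $\theta>0$, let $e_j=\theta_j/\theta$ if $|\theta_j|=\theta$ and $e_j=0$ otherwise, and define $e_j^*$ in the same way. Linear independence gives $\sum_ja_j(e_j-e_j^*)=0$, so $e_j=e_j^*$ by Assumption~\ref{output}. Since $\theta$ and $u$ are arbitrary, $w=w_*$.

(ii) Choose $u$ such that the numbers $|w^j\cdot u|$ are distinct and some $\xi^j\cdot u$ is nonzero. Then $\xi\cdot g(w,su)=s\sum_ja_j(\xi^j\cdot u)v'(s\,w^j\cdot u)$ is not identically zero.

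(iii) The analytic function $2r_w\,\xi\cdot g(w,\cdot)$ vanishes at $0$ but not identically. It is therefore not almost everywhere constant on $\Omega$.
\end{proof}

The next lemma shows that saturated units cannot cancel each other.

\begin{lemma}\label{steep}
$\E\|\nabla_x\beta(w,X)\|^2\ge c\|w\|-C$ for all $w\in\R^D$.
\end{lemma}

\begin{proof}
Let $R=\max_j\|w^j\|$. If the claim is false, there is a sequence of parameters with $R\to\infty$ and $R^{-1}\int_\Omega\|\nabla_x\beta\|^2dx\to0$. Since $\Omega$ is invariant under rotations, we may assume that a longest row equals $(R,0,\ldots,0)$. Write $w^j=(R\theta_j,b_j)$, with $\theta_j\in[-1,1]$ and $b_j\in\R^{d-1}$. The substitution $x=(s/R,x')$ gives
\[
\frac1R\int_\Omega(\partial_{x_1}\beta)^2dx
=\iint\mathbf 1_{\{(s/R,x')\in\Omega\}}\Big(\sum_ja_j\theta_jv'(\theta_js+b_j\cdot x')\Big)^2ds\,dx' .
\]
Pass to a subsequence along which the index of the longest row is fixed, each $\theta_j$ converges, and each $b_j$ either converges or tends to infinity with a limiting direction. In the last case the $j$th term tends to zero for almost every $(s,x')$.

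Let $J$ be the set of indices for which $b_j$ converges and $\theta_j$ has a nonzero limit. It contains the index of the longest row. Keeping the same letters for the limits, Fatou's lemma gives
\[
\sum_{j\in J}a_j\theta_jv'(\theta_js+b_j\cdot x')=0
\]
for almost all $s\in\R$ and almost all small $x'$. Integrating in $s$ yields $\sum_{j\in J}a_j\,\mathrm{sign}(\theta_j)=0$, which contradicts Assumption~\ref{output}.
\end{proof}

\begin{lemma}\label{virial}
\begin{enumerate}
\item[(i)] Let $v=\arctan$ and $V(w)=\frac13\sum_j\|w^j\|^3$. For every $\eta>0$, both processes satisfy Assumption~\ref{conf}. The same holds for the networks $\beta_G$, with common $\cK$ and $C$, provided that $\delta(G)$ is small enough.
\item[(ii)] Let $v$ be as in Theorem~\ref{erf} and $V(w)=\frac14\sum_j\|w^j\|^4$. For all small $\eta>0$, the process \eqref{sde} satisfies Assumption~\ref{conf}.
\end{enumerate}
\end{lemma}

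\begin{proof}
(i) We treat $\beta_G$ with $\delta=\delta(G)\le1$. The network $\beta$ is the case $\delta=0$, and all constants are uniform in $G$. On the half-space $\{(x,y):x\in\R^d,\ y\ge0\}$, with gradient $\bn$, define
\[
H_j(x,y)=\arctan\frac{w^j\cdot x}{1+y\|w^j\|},
\qquad
q(x,y)=p(x)e^{-y}.
\]
If $w^j=0$, then $H_j=0$. Otherwise put $s=1/\|w^j\|$ and $\omega=sw^j$. Then $H_j$ is the argument of the complex number $s+y+i\,\omega\cdot x$. It is therefore harmonic, and $\|\bn H_j\|^2=((s+y)^2+(\omega\cdot x)^2)^{-1}$. Since $\omega\cdot X$ has a density bounded uniformly in $\omega$,
\begin{equation}\label{upper}
\iint q\,\|\bn H_j\|^2\le C\int_0^\infty\frac{e^{-y}}{s+y}\,dy\le C\log(2+\|w\|).
\end{equation}

For fixed $y$, the function $\sum_ja_jH_j(\cdot,y)$ is the network $\beta$ with rows $w^j/(1+y\|w^j\|)$. Let $R=\max_j\|w^j\|$. If $1/R\le y\le1$, the longest of these rows has length at least $1/(2y)$. Applying Lemma~\ref{steep} and integrating over these $y$, we get
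\begin{equation}\label{lower}
\iint q\,\Big\|\sum_ja_j\bn H_j\Big\|^2\ge c\log(2+\|w\|)-C .
\end{equation}

We now relate these energies to the drift of $V$. Put $H=(H_1,\ldots,H_m)$, $\Phi=G(H)$, $\beta_*(x)=\beta_G(w_*,x)$ and $\Psi=\Phi-\beta_*$. The $j$th block of $\nabla V$ is $\|w^j\|w^j$, and
\[
\|w^j\|\,w^j\cdot\nabla_{w^j}\arctan(w^j\cdot x)=\frac{\|w^j\|\,(w^j\cdot x)}{1+(w^j\cdot x)^2}=-\partial_yH_j(x,0).
\]
Green's formula applies, because $q$ and $\bn q$ are integrable and the other factors have bounded gradients. It gives
\begin{align*}
\nabla V\cdot\nabla f
&=-2\sum_j\int\big(q\,\Psi\,\partial_jG(H)\,\partial_yH_j\big)(x,0)\,dx
=2\sum_j\iint\bn\big(q\,\Psi\,\partial_jG(H)\big)\cdot\bn H_j\\
&=2\iint\bn(q\Psi)\cdot\bn\Phi+2\sum_{i,j}\iint q\,\Psi\,\partial_{ij}G(H)\,\bn H_i\cdot\bn H_j .
\end{align*}
By \eqref{upper}, the last sum is at most $C\delta\log(2+\|w\|)$ in absolute value. The first integrand vanishes where $q=0$. Elsewhere,
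\[
2\,\bn(q\Psi)\cdot\bn\Phi\ge q\|\bn\Phi\|^2-\frac{\|\Psi\bn q-q\bn\beta_*\|^2}{q}.
\]
The integral of the fraction is at most $C$, by Assumption~\ref{input} and the boundedness of $\Psi$ and $\bn\beta_*$. Moreover, $\|\bn\Phi\|^2\ge\frac12\|\sum_ja_j\bn H_j\|^2-C\delta\sum_j\|\bn H_j\|^2$. Combining this with \eqref{upper} and \eqref{lower}, we obtain, for small $\delta$,
\begin{equation}\label{drift}
\nabla V\cdot\nabla f\ge c\log(2+\|w\|)-C .
\end{equation}

It remains to bound the effect of the noise. Let $\Gamma_j=\nabla_{w^j}\ell(w,X)$, so that $\|\Gamma_j\|\le C\|X\|v'(w^j\cdot X)$. Using $\|x\|^2p(x)\le Ce^{-c\|x\|}$ and integrating first in the direction of $w^j$, we find
\begin{equation}\label{noise}
\|w^j\|\,\E\|\Gamma_j\|^2\le C,\qquad\E\|\Gamma_j\|^3\le C .
\end{equation}
The Hessian of $\|u\|^3/3$ has norm $2\|u\|$. Hence $\cL V\le-\nabla V\cdot\nabla f+C\eta$ for \eqref{sde}. For \eqref{sgd}, Taylor's formula gives
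\[
\cL V\le-\eta\nabla V\cdot\nabla f+\eta^2\sum_j\E\big[(\|w^j\|+\eta\|\Gamma_j\|)\|\Gamma_j\|^2\big]
\le-\eta\nabla V\cdot\nabla f+C(\eta^2+\eta^3).
\]
In both cases \eqref{drift} shows that $\cL V$ is bounded above and tends to $-\infty$ as $\|w\|\to\infty$.

(ii) Here $v''(s)=-sv'(s)$, so $\nabla V\cdot g=-\Delta_x\beta$, where $\Delta_x$ is the Laplacian. Integrating by parts and arguing as above, we get
\[
\nabla V\cdot\nabla f=2\int\nabla_x(p\,r_w)\cdot\nabla_x\beta\,dx\ge\E\|\nabla_x\beta(w,X)\|^2-C\ge c\|w\|-C .
\]
The bounds \eqref{noise} still hold, and the Hessian of $\|u\|^4/4$ has norm $3\|u\|^2$. Therefore $\cL V\le-(c-C\eta)\|w\|+C$, with constants independent of $\eta$.
\end{proof}

We now prove that there are no traps. Let $\nu(w)=\nabla_xr_w(0)=\sum_ja_j(w^j-w_*^j)$, and define
\[
\cG=\big\{w:\ w\text{ is separated},\ \nu(w)\ne0,\ \mathrm{rank}(w-w_*)\ge2\big\}.
\]
The complement of $\cG$ consists of finitely many affine subspaces of codimension $d$ and an algebraic set of codimension $(m-1)(d-1)\ge2$. Hence $\cG$ is open, dense and connected.

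\begin{lemma}\label{span}
Let $v=\arctan$ and $w\in\cG$. For every neighborhood $\Omega'$ of $0$, the vectors $g(w,x)$ with $x\in\Omega'$ and $r_w(x)=0$ span $\R^D$.
\end{lemma}

\begin{proof}
Suppose that some $\xi\ne0$ is orthogonal to all these vectors, and write $\nu=\nu(w)$. By Lemma~\ref{indep}(ii),
\[
P(x)=\big(\xi\cdot g(w,x)\big)\prod_j\big(1+(w^j\cdot x)^2\big)
\]
is a nonzero polynomial. For $u$ in a dense subset of $\nu^\perp$, the polynomial $(s,t)\mapsto P(su+t\nu)$ is also nonzero. Fix such a $u$.

By the implicit function theorem there is an analytic $\psi$, with $\psi(0)=\psi'(0)=0$, such that $r_w$ vanishes on the arc $x(s)=su+\psi(s)\nu$. Then $P(x(s))=0$ for small $s$, so $\psi$ is a branch of an algebraic function. Let $\mathcal X$ be the compact connected Riemann surface of this function. The coordinates of $x(s)$ extend to meromorphic functions on $\mathcal X$, and so do
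\[
\phi_j=\frac{1+i\,w^j\cdot x}{1-i\,w^j\cdot x}\cdot\frac{1-i\,w_*^j\cdot x}{1+i\,w_*^j\cdot x},\qquad j=1,\ldots,m .
\]
Near $s=0$ we have $\phi_j=\exp\big(2i[\arctan(w^j\cdot x)-\arctan(w_*^j\cdot x)]\big)$. Consequently
\[
\sum_ja_j\frac{d\phi_j}{\phi_j}=2i\,d\big(r_w(x(s))\big)=0
\]
near $s=0$. The meromorphic form on the left therefore vanishes on all of $\mathcal X$.

At any point of $\mathcal X$, the residue of this form is $\sum_ja_jn_j$, where $n_j\in\mathbb Z$ is the order of $\phi_j$ at that point. By Assumption~\ref{output}, all $n_j$ are zero. Thus $\phi_j$ has no poles, so it is constant, and its value at $s=0$ is $1$. This means that $(w^j-w_*^j)\cdot x(s)=0$ for every $j$. Differentiating at $s=0$ gives $(w-w_*)u=0$. By density, the kernel of $w-w_*$ contains the hyperplane $\nu^\perp$. This contradicts $\mathrm{rank}(w-w_*)\ge2$.
\end{proof}

\begin{lemma}\label{reach}
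For every $\eta>0$, Assumption~\ref{acc} holds for \eqref{sgd} with $v=\arctan$, and for \eqref{sde} with either activation.
\end{lemma}

\begin{proof}
We start with \eqref{sgd}. Let $T_xw=w-2\eta\,r_w(x)g(w,x)$ be the step taken on input $x$, so that $T_0w=w$. Fix $w\ne w_*$, and let $\mathcal R$ be the closure of the set of points $T_{x_k}\cdots T_{x_1}w$ with $k\ge0$ and $x_i\in\Omega$. Then $T_x\mathcal R\subset\mathcal R$ for all $x\in\Omega$. Since these compositions are continuous in the inputs and $p>0$ on $\Omega$, it is enough to prove that $\mathcal R=\R^D$. As $\cG$ is connected and dense, this follows once we show that $\mathcal R\cap\cG$ is nonempty and open.

\emph{The set $\mathcal R\cap\cG$ is nonempty.} Let $i\ne j$ and $e=\pm1$. If $w^i=ew^j$, then
\[
(T_xw)^i-e(T_xw)^j=-2\eta(a_i-ea_j)\,r_w(x)\,v'(w^i\cdot x)\,x .
\]
If $\nu(w)=0$, then
\[
\nu(T_xw)=-2\eta\,r_w(x)\sum_ja_j^2v'(w^j\cdot x)\,x .
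\]
By Lemma~\ref{indep}(i), neither right-hand side vanishes identically. In the remaining cases the left-hand sides are nonzero at $x=0$. By analyticity, there is $x\in\Omega$ such that $\tilde w=T_xw$ is separated and $\nu(\tilde w)\ne0$.

If $\tilde w\notin\cG$, then $\tilde w-w_*=bu^\top$ for nonzero $b\in\R^m$ and $u\in\R^d$. Hence
\[
T_x\tilde w-w_*=bu^\top-2\eta\,r_{\tilde w}(x)\,\gamma(x)x^\top,
\qquad
\gamma(x)=\big(a_jv'(\tilde w^j\cdot x)\big)_{j\le m}.
\]
Since $\tilde w^1\ne\pm\tilde w^2$, the direction of $\gamma(x)$ is not constant. So for $x$ in an open dense set, $\gamma(x)$ is not parallel to $b$, $x$ is not parallel to $u$, and $r_{\tilde w}(x)\ne0$. For these $x$ the matrix above has rank two. If $x$ is also small, then $T_x\tilde w\in\cG$.

\emph{The set $\mathcal R\cap\cG$ is open.} Let $\bar w\in\mathcal R\cap\cG$ and $\nu=\nu(\bar w)$. Choose a neighborhood $\Omega'\subset\Omega$ of $0$ on which $\nu\cdot\nabla_xr_{\bar w}>0$. By Lemma~\ref{span} there are zeros $x_1,\ldots,x_D\in\Omega'$ of $r_{\bar w}$ such that the vectors $g_i=g(\bar w,x_i)$ form a basis of $\R^D$. For small $s\in\R^D$, the point
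\[
F(s)=T_{x_D+s_D\nu}\cdots T_{x_1+s_1\nu}\,\bar w
\]
belongs to $\mathcal R$. Each $T_{x_i}$ fixes $\bar w$ and has derivative $I-2\eta g_ig_i^\top$ there. Therefore $F(0)=\bar w$ and
\[
\partial_{s_i}F(0)\in-2\eta\big(\nu\cdot\nabla_xr_{\bar w}(x_i)\big)g_i+\mathrm{span}\{g_k:k>i\}.
\]
In the basis $(g_i)$, the derivative of $F$ at $0$ is triangular with nonzero diagonal. By the inverse function theorem, $\mathcal R$ contains a neighborhood of $\bar w$.

We turn to \eqref{sde}. Let $\cG_0$ be the set of separated points other than $w_*$. It is open, dense and connected, and $\Sigma$ is positive definite on it by Lemma~\ref{indep}. Any $w\in\cG_0$ can be joined to $U$ by a smooth path in $\cG_0$. The diffusion is uniformly elliptic near this path, so by the support theorem it follows the path into $U$ with positive probability.

It remains to reach $\cG_0$ from any other $w\ne w_*$. Let $N_t=\xi\cdot w_t$ be the first coordinate of $w_t^i-ew_t^j$. On the subspace $\{w^i=ew^j\}$, the function $\xi\cdot g(w,x)$ equals $(a_i-ea_j)v'(w^i\cdot x)$ times the first coordinate of $x$. By Lemma~\ref{indep}(iii), $d\langle N\rangle_t/dt>0$ whenever $w_t$ lies in this subspace and differs from $w_*$. On the other hand, the occupation time formula gives $\int\mathbf 1_{\{N_t=0\}}\,d\langle N\rangle_t=0$. Hence, almost surely, $w_t\in\cG_0\cup\{w_*\}$ for almost every $t$. The path avoids $w_*$ for a positive length of time, so Fubini's theorem gives a $t$ with $\P_w(w_t\in\cG_0)>0$.
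\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assumption~\ref{reg} follows from Lemma~\ref{indep}(i) and the bounds on $v$. Assumptions \ref{conf} and \ref{acc} are given by Lemmas \ref{virial} and \ref{reach}. Since $V(w_0)\le\|w_0\|^3$, part (a) follows from Theorem~\ref{general}.

For part (b) we verify Assumption~\ref{nondeg}. Write $g_*=g(w_*,\cdot)$, and let $\xi,\zeta\ne0$. By Lemma~\ref{indep}(ii), the analytic function $2(\zeta\cdot g_*)(\xi\cdot g_*)$ is not identically zero. It vanishes at $0$, so $\mathrm{Var}(\zeta^\top Q\xi)>0$.

Next, $\det(I-\eta Q)=1-2\eta\|g_*(X)\|^2$ is a nonzero rational function of $X$. For any nonzero polynomial $P$, the function $\log|P|$ is integrable against $e^{-c\|x\|}$. Indeed, after a rotation the leading coefficient of $P$ in the first variable is a nonzero constant, and one factors $P$ in that variable. This gives the condition on the determinant.

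Finally, a step of \eqref{sgd} changes each row of $w-w_*$ by a multiple of the input $X$. Let $\vartheta$ be the angle between $X$ and a longest row of $w-w_*$. Then
\begin{equation}\label{angle}
\frac{\sin\vartheta}{\sqrt m}\le\frac{\|w_1-w_*\|}{\|w-w_*\|}\le1+2\eta\|a\|^2\|X\|^2 .
\end{equation}
The direction of $X$ has a bounded density on the sphere, so $\E[\log^2\sin\vartheta]\le C$ uniformly in $w$. Thus Assumption~\ref{nondeg} holds, and (b) follows from Theorem~\ref{general}(iv).

For part (c), let $A=2\bar Q-\eta\E[Q^2]$ and $\xi_t=\Pi_t\xi$. For the two processes we have, respectively,
\[
\E\|\xi_{k+1}\|^2=\E\|\xi_k\|^2-\eta\,\E[\xi_k^\top A\xi_k],
\qquad
\frac d{dt}\E\|\xi_t\|^2\le-\E[\xi_t^\top A\xi_t].
\]
Under \eqref{ms} these second moments decay exponentially, and Jensen's inequality gives $\lambda<0$. The matrix $\bar Q$ is positive definite by Lemma~\ref{indep}(ii), so \eqref{ms} holds for small $\eta$. The statement for bounded inputs follows from $Q^2=2\|g_*(X)\|^2Q$ and $\|g_*(x)\|\le\|a\|\|x\|$.

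For the last claim, let $\xi$ be a unit vector. The lower bound in \eqref{angle} also applies to $\|(I-\eta Q)\xi\|$. Hence the negative part of $\log\|(I-\eta Q)\xi\|$ has expectation bounded uniformly in $\xi$ and $\eta$. By Lemma~\ref{indep}(ii) and compactness, there is $c>0$ with $\P(\|Q\xi\|>c)\ge c$ for all unit $\xi$. It follows that $\inf_\xi\E\log\|(I-\eta Q)\xi\|\to\infty$ as $\eta\to\infty$. This infimum is a lower bound for $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{erf}]
For small $\eta$, Assumptions \ref{conf} and \ref{acc} hold by Lemmas \ref{virial}(ii) and \ref{reach}. Assumption~\ref{reg}, the variance condition in Assumption~\ref{nondeg}, and the inequality $\lambda<0$ for small $\eta$ are obtained exactly as in the preceding proof. Theorem~\ref{general}(iv) gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{deep}]
The smoothness bounds of Assumption~\ref{reg} hold uniformly for $\delta(G)\le1$, so both processes are well defined. Let $\xi=w-w_*$. By Taylor's formula, the loss of $\beta_G$ satisfies
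\[
\|\nabla\ell(w,X)-Q\xi\|\le C(1+\|X\|)^3\big(\delta(G)+\|\xi\|\big)\|\xi\|,
\]
where $Q$ is the Hessian for the network $\beta$. By \eqref{ms}, there is $\rho>0$ such that, for all small $\delta(G)$,
\[
-2\,\xi\cdot\nabla f(w)+\eta\,\E\|\nabla\ell(w,X)\|^2\le-c\|\xi\|^2\qquad\text{on }B_\rho(w_*).
\]
Thus, for some $c'>0$, the process $e^{c't}\|w_t-w_*\|^2$, stopped on leaving $B_\rho(w_*)$, is a nonnegative supermartingale. From any point of $B_{\rho/2}(w_*)$, the process therefore stays in $B_\rho(w_*)$ and converges to $w_*$ with probability at least $3/4$.

Let $U$ be the interior of $B_{\rho/2}(w_*)$, and let $\cK$ be the common compact set of Lemma~\ref{virial}(i). For fixed $t$, the law of $w_t$ depends continuously on $(w_0,G)$. This is immediate for \eqref{sgd}. For \eqref{sde} it follows from Gronwall's lemma, because $\nabla f$ and $\sigma$ depend continuously on $G$ in the supremum norm. Hence $\P_w(w_t\in U)$ is lower semicontinuous in $(w,G)$. By Lemma~\ref{reach} and compactness, \eqref{hit} holds with $\cK'=\cK$ for all $G$ with $\delta(G)$ small enough.

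The proofs of parts (i) and (iii) of Theorem~\ref{general}, for the ball $B_{\rho/2}(w_*)$, use only Assumption~\ref{conf}, this instance of \eqref{hit}, and a positive lower bound on the probability of convergence from that ball. All three are now available, so $w_t\to w_*$ almost surely.
\end{proof}

\begin{thebibliography}{99}

\bibitem[An and Lu(2023)]{AL} J.~An and J.~Lu. Convergence of stochastic gradient descent under a local \L ojasiewicz condition for deep neural networks. arXiv:2304.09221, 2023.

\bibitem[Ax(1971)]{Ax} J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.

\bibitem[Azizian et~al.(2024)]{AIMM} W.~Azizian, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. In \emph{ICML}, 2024.

\bibitem[Baxendale(1991)]{Bax} P.~H. Baxendale. Invariant measures for nonlinear stochastic differential equations. In \emph{Lyapunov Exponents}, Lecture Notes in Mathematics 1486. Springer, 1991.

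\bibitem[Benoist and Quint(2016)]{BQ} Y.~Benoist and J.-F. Quint. \emph{Random Walks on Reductive Groups}. Springer, 2016.

\bibitem[Biehl and Schwarze(1995)]{BS} M.~Biehl and H.~Schwarze. Learning by on-line gradient descent. \emph{Journal of Physics A}, 28:643--656, 1995.

\bibitem[Cabr\'e and Sol\`a-Morales(2005)]{CS} X.~Cabr\'e and J.~Sol\`a-Morales. Layer solutions in a half-space for boundary reactions. \emph{Communications on Pure and Applied Mathematics}, 58:1678--1732, 2005.

\bibitem[Chatterjee(2022)]{C22} S.~Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.

\bibitem[Chemnitz and Engel(2024)]{CE} D.~Chemnitz and M.~Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.

\bibitem[Chen et~al.(2023)]{CKYG} F.~Chen, D.~Kunin, A.~Yamamura, and S.~Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. In \emph{NeurIPS}, 2023.

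\bibitem[Furstenberg and Kifer(1983)]{FK} H.~Furstenberg and Y.~Kifer. Random matrix products and measures on projective spaces. \emph{Israel Journal of Mathematics}, 46:12--32, 1983.

\bibitem[Gallon et~al.(2022)]{GJL} D.~Gallon, A.~Jentzen, and F.~Lindner. Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. Preprint, 2022.

\bibitem[Karatzas and Shreve(1991)]{KS} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem[Kassing and Kruse(2026)]{KK} S.~Kassing and T.~Kruse. Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: A geometric approach. arXiv:2605.14663, 2026.

\bibitem[Liu et~al.(2023)]{Liu} C.~Liu, D.~Drusvyatskiy, M.~Belkin, D.~Davis, and Y.-A. Ma. Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.

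\bibitem[Lugosi and Nualart(2024)]{LN} G.~Lugosi and E.~Nualart. Convergence of continuous-time stochastic gradient descent with applications to deep neural networks. arXiv:2409.07401, 2024.

\bibitem[Meyn and Tweedie(2009)]{MT} S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.

\bibitem[Raginsky et~al.(2017)]{RRT} M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. In \emph{COLT}, 2017.

\bibitem[Saad and Solla(1995)]{SS} D.~Saad and S.~A. Solla. On-line learning in soft committee machines. \emph{Physical Review E}, 52:4225--4243, 1995.

\bibitem[Stroock and Varadhan(1979)]{SV} D.~W. Stroock and S.~R.~S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.

\bibitem[Wojtowytsch(2021a)]{W1} S.~Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis. arXiv:2105.01650, 2021a.

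\bibitem[Wojtowytsch(2021b)]{W2} S.~Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part II: Continuous time analysis. arXiv:2106.02588, 2021b.

\bibitem[Zhong et~al.(2017)]{Zhong} K.~Zhong, Z.~Song, P.~Jain, P.~L. Bartlett, and I.~S. Dhillon. Recovery guarantees for one-hidden-layer neural networks. In \emph{ICML}, 2017.

\end{thebibliography}

\end{document}
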